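# When Regression Needs Reweighting under Covariate Shift: An Exact Entropy Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A test mean under covariate shift can be estimated by reweighting the training labels, by averaging a fitted regression function over the test inputs, or by a robust estimator that does both. We determine what regression can achieve alone, with no restriction on the learning algorithm. Suppose the density ratio is bounded and the regression function lies in a class with metric entropy $O(\epsilon^{-p})$. Up to logarithms, the best rate that can be guaranteed on all such convex classes is $n^{-1/2}$ for $p\le1$, $n^{-1/(2p)}$ for $1\le p\le2$, and $n^{-1/(p+2)}$ for $p\ge2$. Without convexity it is $n^{-1/(p+2)}$ for every $p$. The upper bound comes from a new learner that works for every design. The lower bound holds in probability and, along a subsequence, for one fixed distribution. We also prove that the cross term of the robust estimator is necessary. On sparse linear models where that estimator attains $n^{-1/2}$, every sum of reweighting and regression estimators can have error of order $n^{-1/4}$.

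## 1 Introduction

Under *covariate shift*, training and test inputs have different distributions but share the conditional law of the label (Shimodaira, 2000). Kernel mean matching (KMM) estimates the mean test label by reweighting the training sample (Huang et al., 2007). Nonparametric regression (NR) fits a function to the training sample and averages it over the test inputs. NR has a practical advantage: one fit serves every test population.

Yu and Szepesvári (2012) asked why one should not simply use NR. Lam, Li and Prusty (2020) proposed reweighting the residuals of NR, and argued that this combination improves on both ingredients. Both papers compare upper bounds for particular kernel algorithms. That leaves open whether a better regression algorithm would make reweighting unnecessary.

Much of the literature suggests that it might. Undersmoothed estimators can be plugged into functionals at the canonical rate $n^{-1/2}$ (Newey, 1994; Bickel and Ritov, 2003). This holds for kernel ridge regression without any smoothness of the density ratio (Hirshberg et al., 2019; Mou et al., 2023). In linear models the combined estimator is itself a regression estimator (Bruns-Smith et al., 2023). Kim et al. (2022) and Han and Ding (2026) give further guarantees for imputation alone.

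In this paper we optimize over all learning algorithms and obtain three results.

1. Every convex class with entropy exponent $p<2$ admits an NR estimator with rate $n^{-1/2}+n^{-1/(2p)}\log n$. The only general guarantee we know of was the prediction rate $n^{-1/(p+2)}$.
2. These exponents cannot be improved. Entropy guarantees the canonical exponent for NR only up to $p=1$, whereas reweighting retains it up to $p=2$.
3. The robust estimator can be polynomially better than every reweighting estimator, every NR estimator, and every sum of the two.

The closest lower bounds are those of Derumigny and Schmidt-Hieber (2023), who show that small bias forces large variance in sparse models. Our Theorem 2 concerns a single test mean, needs no moment assumptions, and allows unlimited test data. It uses the moment matching technique of Wu and Yang (2019), which Zeng et al. (2024) applied to treatment effects. Our upper bound uses an inequality of Pisier (1989) and the leave-one-out principle of Haussler et al. (1994).

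Section 2 gives the setting, Section 3 treats regression alone, and Section 4 treats combinations. Proofs are in the Appendix.

## 2 Background and Motivation

We observe independent i.i.d. samples $\{(x_j^{tr},y_j^{tr})\}_{j=1}^{n_{tr}}$ and $\{x_i^{te}\}_{i=1}^{n_{te}}$, with covariate laws $P_{tr}$ and $P_{te}$. Let $g(x)=\mathbb E[Y\mid x]$. The target is $\nu=\int g\,dP_{te}$.

**Assumption 1.** The conditional law of $Y$ is the same in both populations, and $|Y|\le1$.

**Assumption 2.** $\beta=dP_{te}/dP_{tr}$ exists and is at most a fixed $B>1$.

**Assumption 3.** $g$ belongs to a known class $\mathcal F$ of measurable functions $\mathcal X\to[-1,1]$. For some $A,p>0$, its covering numbers satisfy
$$\log N(\epsilon,\mathcal F,L^2(\mu))\le A\epsilon^{-p}$$
for all $0<\epsilon\le1$ and all finitely supported probability measures $\mu$. For measurability, $\mathcal F$ has a countable subset that is dense under pointwise convergence.

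An *instance* is a choice of distributions satisfying these assumptions. The *risk* of an estimator $V$ is the supremum of $(\mathbb E(V-\nu)^2)^{1/2}$ over instances. Constants $c,C>0$ depend only on $A,p,B$ and on fixed parameters of the class.

### 2.1 Preliminaries and Existing Approaches

A *learner* is any measurable, possibly randomized, rule that maps the labelled training sample to a function $\hat g$. Its output need not be bounded or belong to $\mathcal F$. Its NR estimator is
$$V_{NR}=\frac1{n_{te}}\sum_i\hat g(x_i^{te}).$$
Bounding the error through $\|\hat g-g\|_{L^2(P_{tr})}$ gives the rate $n_{tr}^{-1/(p+2)}+n_{te}^{-1/2}$ (Rakhlin et al., 2017).

A *reweighting estimator* is $V_W=b_0+\sum_jb_jy_j^{tr}$, where the coefficients are arbitrary, possibly randomized, functions of all training and test covariates. KMM is an example.

Replacing the kernel ball in KMM by $\mathcal F$ gives weights $\hat\beta_j\in[0,B]$ that minimize
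$$\sup_{f\in\mathcal F}\Big|\frac1{n_{tr}}\sum_j\hat\beta_jf(x_j^{tr})-\frac1{n_{te}}\sum_if(x_i^{te})\Big|.$$
The true ratio is feasible. With $n=\min(n_{tr},n_{te})$, chaining therefore gives risk $O(n^{-\min(1/2,1/p)})$, with an extra logarithm at $p=2$. Arguments of this kind are standard; see Hirshberg and Wager (2021).

The *robust estimator* of Lam et al. (2020) fits $\hat g$ on one part of the training sample. On the remaining $n'$ observations it computes
$$V_R=\frac1{n'}\sum_j\hat\beta_jy_j^{tr}+\frac1{n_{te}}\sum_i\hat g(x_i^{te})-\frac1{n'}\sum_j\hat\beta_j\hat g(x_j^{tr}).\tag{1}$$
We call the last sum the *cross term*. We use only the form (1) and not the rate stated in that paper. The last simplification in its proof replaces $\gamma^{-1}$ by $\gamma^{-1/2}$, a step we could not verify.

### 2.2 Motivation

Two heuristics explain the exponent $1/(2p)$.

**Bias that regression can remove.** With $n$ observations, a linear fit removes the bias along a subspace of dimension proportional to $n$. For a convex class, this subspace can be chosen so that the remainder has Gaussian width about $n^{1/2-1/p}$. Least squares then estimates the remainder with squared error about $n^{-1/p}$.

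**Bias that regression cannot remove.** Suppose $g$ has $k=n^{1-1/p}$ components of amplitude just below $n^{-1/2}$, hidden among more than $n$ directions. A learner can neither identify them nor correct all directions. A test distribution aligned with them exposes a bias of order $\sqrt{k/n}=n^{-1/(2p)}$. Reweighting avoids this because the test inputs reveal which direction matters.

## 3 The Optimal Regression Estimator

First replace each label $y$ by a random $Z\in\{-2,2\}$ with conditional mean $y$. Then $\mathbb E[Z\mid x]=g(x)$, and each value has conditional probability at least $1/4$. For a list $S$ of $M$ points, let $g_S\in\mathbb R^M$ be the vector of values of $g$. Define
$$\Delta_M=\begin{cases}1&\mathcal F\text{ convex},\ p<1,\\ M^{1-1/p}\log^2(eM)&\mathcal F\text{ convex},\ 1\le p<2,\\ M^{p/(p+2)}&\text{otherwise.}\end{cases}$$

**Lemma 1.** Under Assumption 3, for every list $S$ there are an $M\times M$ matrix $W$ and a map $\hat h:\{-2,2\}^M\to\mathbb R^M$ with the following properties. The diagonal of $W$ is zero, and its rows have Euclidean norm at most 1. For every $g\in\mathcal F$ and independent labels $Z$ with mean $g_S$,
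$$\mathbb E\|\hat h(Z)-(I-W)g_S\|^2\le C\Delta_M .$$

Our learner uses two halves of the training sample, each of size $n'=\lfloor n_{tr}/2\rfloor$.

**Stage 1.** Draw $\iota$ uniformly from $\{1,\dots,n'+1\}$. Given a query $x$, insert it at position $\iota$ in the first half, with the artificial label $2$. Apply Lemma 1 to this list. Let $w(x)\in\mathbb R^{n'}$ be row $\iota$ of $W$ without its diagonal entry, and set
$$\tilde g(x)=\sum_{j=1}^{n'}w_j(x)Z_j+\hat h_\iota .$$

**Stage 2.** On the second half $\{(x_j',y_j')\}$, fit the residuals by ridge regression with the kernel $K(x,x')=\langle w(x),w(x')\rangle$. With $\mathbf K$ its Gram matrix, set
$$\hat g(x)=\tilde g(x)+\sum_j\gamma_j(x)\big(y_j'-\tilde g(x_j')\big),\qquad \gamma(x)=(\mathbf K+I)^{-1}\big(K(x_j',x)\big)_j.\tag{2}$$

This learner uses neither $B$ nor any knowledge of $P_{tr}$ or $P_{te}$.

**Theorem 1.** Under Assumptions 1–3, for $n_{tr}\ge2$, the NR estimator based on (2) has risk at most
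$$C\Big(\sqrt{\Delta_{n_{tr}}/n_{tr}}+n_{te}^{-1/2}\Big).$$

The next theorem shows that no learner improves these exponents.

**Theorem 2.** For each of the following cases there is a class $\mathcal F$ satisfying Assumption 3 for which (a) and (b) below hold:

- $1<p<2$, with $\mathcal F$ convex and $\alpha=1/(2p)$;
- $p\ge2$, with $\mathcal F$ convex and $\alpha=1/(p+2)$;
- any $p>0$, with $\alpha=1/(p+2)$.

For any sequence of learners $\hat g_n$ using $n$ observations, let $E_n$ be the event
$$\Big|\int\hat g_n\,dP_{te}-\nu\Big|\ge n^{-\alpha}(\log n)^{-C},$$
where an undefined integral counts as an infinite error. Then:

(a) The supremum of $\mathbb P(E_n)$ over instances tends to 1.

(b) There is one fixed instance with $\limsup_n\mathbb P(E_n)=1$.

Conditioning on $\hat g_n$ and applying Jensen's inequality turns (a) into a risk bound for $V_{NR}$, for every $n_{te}$. The class of constant functions shows that no exponent can exceed $1/2$. For $n_{te}\ge n_{tr}$ we obtain the following exponents. The last two rows are exact in the worst case over classes.

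| | $p\le1$ | $1\le p\le2$ | $p\ge2$ |
|---|---|---|---|
| Reweighting (Section 2.1) | $1/2$ | $1/2$ | $1/p$ |
| Regression, convex classes | $1/2$ | $1/(2p)$ | $1/(p+2)$ |
| Regression, all classes | $1/(p+2)$ | $1/(p+2)$ | $1/(p+2)$ |

For $1<p<2$, the extremal class is a periodic version of the class of Barron (1993). Let $\mathcal B^s$ consist of the real continuous functions on the $d$-dimensional torus whose Fourier coefficients satisfy
$$\|f\|_s:=\sum_{\omega\in\mathbb Z^d}(1+|\omega|)^s|f_\omega|\le1 .$$

**Corollary 1.** Let $0<s<d/2$ and $n_{te}\ge n_{tr}=n$. The smallest risk of an NR estimator on $\mathcal B^s$ is $n^{-1/4-s/(2d)}$ up to logarithmic factors. Reweighting has risk $O(n^{-1/2})$.

Three consequences deserve mention. First, entropy guarantees a polynomial gain over the prediction rate exactly when the class is convex and $p<2$. In the other cases there are classes on which no form of undersmoothing gives such a gain.

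Second, results on undersmoothing are often stated for a fixed distribution, with constants that depend on it. Part (b) rules out faster rates in that sense too.

Third, the obstruction does not come from large weights. Theorem 2 holds for every $B>1$.

## 4 Ensembles and the Robust Estimator

Call $V$ an *ensemble* if $V=V_W+V_{NR}$ for some reweighting estimator and some learner. This includes each method alone. It also includes any linear combination of such estimators whose coefficients depend only on the training covariates. Without its cross term, (1) is an ensemble.

For a finite class, we specify (1) as follows. Fit $\hat g$ by least squares over $\mathcal F$ on the first half of the training sample, and put $h_f=f-\hat g$. On the second half, choose $\hat\beta\in[0,B]^{n'}$ to minimize
$$\Gamma(b)=\max_{f\in\mathcal F}\Big\{\Big|\frac1{n'}\sum_jb_jh_f(x_j')-\frac1{n_{te}}\sum_ih_f(x_i^{te})\Big|-\frac1{n'}\sum_jh_f(x_j')^2\Big\}.$$

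**Theorem 3.** Let $n_{tr}=n_{te}=n$ be sufficiently large, and write $H=\log|\mathcal F|$. The constants below depend only on $B$.

(a) For every finite class of functions into $[-1,1]$, $V_R$ has risk at most $C(n^{-1/2}+H/n)$.

(b) For every $1\le k\le cn/\log n$, there is a finite class of $k$-sparse linear functions of $kn^5$ bounded features, with $H\asymp k\log n$, on which every ensemble has risk at least $c\sqrt{H/n}$. On the same class, every estimator has risk at least $c(n^{-1/2}+H/n)$. Both bounds hold even if $P_{tr}$ is known.

Part (a) is a finite-class version of the residual balancing analyses of Athey et al. (2018) and Hirshberg and Wager (2021). The new assertion is the lower bound for all ensembles.

When $H\asymp\sqrt n$, the robust estimator attains $n^{-1/2}$ and no ensemble improves on $n^{-1/4}$. Thus the advantage of reweighting residuals, proposed by Lam et al. (2020), survives optimization over both competing families.

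## 5 Conclusion

We determined the exponents that entropy guarantees for regression alone under covariate shift. We also showed that adding regression and reweighting estimators cannot replace the robust combination.

The entropy law is a worst case over classes, and an individual class can be easier. A characterization class by class remains open. We have not optimized the logarithms or made (2) computationally efficient. The designs in Theorem 2 are discrete with unknown masses. Theorem 3 does not cover rules that select an estimator using both labels and test inputs.

## 6 Appendix

Write $P=P_{tr}$, $Q=P_{te}$ and $Qf=\int f\,dQ$. Let $\|\cdot\|_P$ be the $L^2(P)$ norm. Unmarked norms and inner products of vectors are Euclidean.

### 6.1 Preliminaries

For $T\subset\mathbb R^m$, let $\mathsf w(T)=\mathbb E\sup_{h\in T}\langle G,h\rangle$, where $G$ is standard Gaussian. Let $e_j(T)$ be the infimum of the radii at which $2^{j-1}$ balls cover $T$.

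**Lemma 2** (Pisier, 1989, Theorem 9.1; see also Li and Linde, 1999). There are absolute constants $c_1,c_2>0$ with the following property. For every compact symmetric convex $T$ and integer $q\ge1$, some orthogonal projection $\Pi$ of rank less than $q$ satisfies
$$\mathsf w((I-\Pi)T)\le c_1\sum_{j\ge c_2q}j^{-1/2}(1+\log j)\,e_j(T).$$

This is the bound on the Gaussian approximation numbers $\ell_q(u)$ by the entropy numbers $e_j(u^*)$, applied when $u^*$ maps the dual unit ball onto $T$.

**Lemma 3.** Let $D\ge2$ be an integer and $r>0$. There are finitely supported signed measures $\mu$ on $[D^{-2},1]$ and $\mu'$ on $[-r,r]$ such that, for all polynomials $F$ of degree at most $D$,
$$\int F\,d\mu=F(0),\qquad\int F\,d\mu'=F'(0).$$
Their total variations satisfy $\|\mu\|\le9$ and $\|\mu'\|\le D/r$, and $\mu'$ is odd.

*Proof.* Chebyshev's extremal inequality gives
$$|F(0)|\le\Big(\frac{D+1}{D-1}\Big)^D\sup_{[D^{-2},1]}|F|\le9\sup_{[D^{-2},1]}|F|.$$
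Bernstein's polynomial inequality gives $|F'(0)|\le(D/r)\sup_{[-r,r]}|F|$. Apply the Hahn–Banach and Carathéodory theorems, and take the odd part of the second measure. ∎

### 6.2 Estimates on Finite Sets

**Proof of Lemma 1.** Put $\varepsilon=Z-g_S$. Its coordinates are independent, centered and bounded.

*General classes.* Take $W=0$. Let $\hat h$ be the point nearest to $Z$ in a minimal $\epsilon\sqrt M$-net $\mathcal N$ of $\{f_S:f\in\mathcal F\}$. If $f_0\in\mathcal N$ is nearest to $g_S$, then
$$\|\hat h-g_S\|^2\le M\epsilon^2+2\langle\varepsilon,\hat h-f_0\rangle.$$
Hoeffding's lemma gives
$$\mathbb E\max_{f\in\mathcal N}\big\{2\langle\varepsilon,f-f_0\rangle-\tfrac14\|f-f_0\|^2\big\}\le C\log|\mathcal N|.$$
Hence $\mathbb E\|\hat h-g_S\|^2\le C(M\epsilon^2+\epsilon^{-p})$. Take $\epsilon=M^{-1/(p+2)}$.

*Convex classes with $p<2$.* Restrict all vectors to a set of $m$ indices, initially all $M$. Let $F$ be the closure of the restricted class, and let $T=F-F$. Assumption 3 gives $e_j(T)\le C\sqrt m\,j^{-1/p}$. By Lemma 2, some projection $\Pi$ of rank at most $m/4$ satisfies
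$$\mathsf w((I-\Pi)T)\le Cm^{1-1/p}\log(em).$$
Let $\bar f$ minimize $\|(I-\Pi)(Z-f)\|$ over $f\in F$. Compare with $f=g$, and then use symmetrization and contraction:
$$\mathbb E\|(I-\Pi)(\bar f-g)\|^2\le2\,\mathbb E\sup_{h\in T}\langle\varepsilon,(I-\Pi)h\rangle\le Cm^{1-1/p}\log(em).\tag{3}$$

Since $\operatorname{tr}\Pi\le m/4$, at least half of the indices have $\Pi_{ii}\le1/2$. For each such $i$, set
$$W_{ij}=\frac{\Pi_{ij}}{1-\Pi_{ii}}\quad(j\ne i\text{ in the current set}),\qquad \hat h_i=\frac{((I-\Pi)\bar f)_i}{1-\Pi_{ii}},$$
and set the rest of row $i$ to zero. This row has squared norm $\Pi_{ii}/(1-\Pi_{ii})\le1$. Also,
$$((I-W)g_S)_i=\frac{((I-\Pi)g)_i}{1-\Pi_{ii}}.$$
So these indices contribute at most four times the bound in (3).

Repeat on the remaining indices. Their number at least halves at each step, so the bounds sum to at most $C\Delta_M$.

After enlarging constants, the projections and nets can be taken to be the first admissible members of fixed countable families. They are then measurable in $S$. ∎

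The next lemma is the core of Theorem 2.

**Lemma 4.** Let $D=\lceil\log n\rceil$ and suppose
$$2nD^2\le N\le n^2,\qquad D^3\le k\le N,\qquad0<r\le D^{-3/2}\sqrt{k/N}.$$
Let $\phi_1,\dots,\phi_k$ be independent random functions on an $N$-point set $\mathcal X_0$, each with finitely many possible values. Assume:

1. $\mathbb E\phi_i(x)\phi_i(x')=0$ for $x\ne x'$;
2. almost surely, $\sum_i\phi_i(x)^2\le2$ for all $x$, and $\|\phi_i\|^2=N/k$ for all $i$;
3. almost surely, $\|\sum_it_i\phi_i\|_\infty\le1/2$ for all $t\in[-r,r]^k$.

Then there is a random triple $(P,Q,g)$ on $\mathcal X_0$, with $Q\le BP$, labels $\pm1$ and $g=\sum_it_i\phi_i$ for some $t\in[-r,r]^k$, such that
$$\mathbb P\big(|Q(\hat g-g)|\ge rD^{-9}\big)\to1$$
uniformly over learners using $n$ observations.

*Proof.* Below, "with high probability" means with probability tending to 1, uniformly over learners. A quantity is *negligible* if it is smaller than every fixed power of $1/n$. Both $1/D!$ and $e^{-cD^2}$ are negligible.

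**Step 1: the prior.** Take $\mu,\mu'$ from Lemma 3. Draw all the following pairs independently of each other and of the $\phi_i$.

For each $x$, let $(\lambda_x,c_x)=(D^{-2},0)$ with probability $1-D^{-3}$. Otherwise draw $\lambda_x$ from $|\mu|/\|\mu\|$ and set
$$c_x=D^3\|\mu\|\,e^{\lambda_x}\operatorname{sign}\mu(\{\lambda_x\}).$$
Then
$$|c_x|\le25D^3,\qquad\bar c:=\mathbb Ec_x\to1,\qquad\mathbb E[c_xe^{-\lambda_x}\lambda_x^l]=0\quad(1\le l\le D).\tag{4}$$

For each $i$, draw $t_i$ from $|\mu'|/\|\mu'\|$ and set $a_i=\operatorname{sign}\mu'(\{t_i\})$. Both are centered. With $\kappa=1/\|\mu'\|\ge r/D$,
$$\mathbb E[a_it_i^l]=\kappa\,1_{\{l=1\}}\quad(0\le l\le D).\tag{5}$$

Define
$$P(x)=\frac{\lambda_x}{\sum_{x'}\lambda_{x'}},\qquad g=\sum_it_i\phi_i,\qquad\psi_i(x)=c_xa_i\phi_i(x),\qquad\psi=\sum_i\psi_i .$$

At each $x$, generate $n_x\sim\mathrm{Poisson}(\lambda_x)$ labelled observations. The total has mean at least $2n$. Whenever it is at least $n$, a randomly ordered subsample of size $n$ is an i.i.d. training sample. So we may treat $\hat g$ as a randomized function of the Poisson data. The event $E=\{\max_xn_x\le D\}$ has high probability, since its complement has probability at most $N/(D+1)!$.

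**Step 2: $\psi$ is correlated with $g$.** Let $\varphi=\sum_ia_i\phi_i$. Then
$$\langle\psi,g\rangle=\bar c\,\frac Nk\sum_ia_it_i+\bar c\sum_{i\ne j}a_it_j\langle\phi_i,\phi_j\rangle+\sum_x(c_x-\bar c)\varphi(x)g(x).$$
The first term has mean $\bar cN\kappa$ and standard deviation $O(Nr/\sqrt k)$. By conditions 1 and 2,
$$\sum_{i\ne j}\mathbb E\langle\phi_i,\phi_j\rangle^2=\sum_x\sum_{i\ne j}\mathbb E\phi_i(x)^2\,\mathbb E\phi_j(x)^2\le4N,$$
so the second term has second moment $O(r^2N)$. Since $\mathbb E\varphi(x)^4\le12$ and $\mathbb Eg(x)^4\le12r^4$, the third has second moment $O(D^6r^2N)$.

We also have $\mathbb E\|g\|^2\le r^2N$. Hoeffding's inequality and a union bound give $\mathbb E\|\psi\|_\infty^2\le CD^7$. Put $L=Nr/D$. Then, with high probability,
$$\langle\psi,g\rangle\ge L/2,\qquad\|g\|\le Dr\sqrt N,\qquad\|\psi\|_\infty\le D^4.\tag{6}$$

**Step 3: no function of the data is strongly correlated with $\psi$.** Let $u$ be any randomized function of the data with $\|u\|\le1$ and $u=0$ off $E$. We claim
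$$\mathbb E\langle\psi,u\rangle^2\le CD^7.\tag{7}$$

Fix $i$. Let $\mathbb P_i$ be the joint law obtained by drawing the labels with mean $g_{-i}=g-t_i\phi_i$ instead of $g$. Under $\mathbb P_i$, the pair $(t_i,a_i)$ and the function $\phi_i$ are independent of each other, of the other prior draws, and of the data.

Index the observations by $q$. The density of the true law with respect to $\mathbb P_i$ is
$$\Lambda=\prod_q(1+t_iz_q),\qquad z_q=\frac{y_q\phi_i(x_q)}{1+y_qg_{-i}(x_q)}.$$
Under $\mathbb P_i$, given everything except the labels, the $z_q$ are independent and centered, and $|z_q|\le2|\phi_i(x_q)|$. On $E$,
$$r^2\sum_q4\phi_i(x_q)^2\le4r^2DN/k\le4/D^2.\tag{8}$$

For large $n$, (8) has three consequences on $E$. First, $|\log\Lambda-t_i\sum_qz_q|\le4/D^2$. Second, Hoeffding's inequality bounds the conditional probability of $|t_i\sum_qz_q|>1/2$ by $2e^{-D^2/32}$. Third, $\mathbb E_i[\Lambda^21_E]\le e^{4/D^2}$.

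So $E\cap\{|\log\Lambda|>1\}$ has negligible probability under $\mathbb P_i$. By Cauchy–Schwarz, it also has negligible probability under the true law. Therefore every nonnegative, polynomially bounded $X$ that vanishes off $E$ satisfies
$$\mathbb EX\le e\,\mathbb E_iX+\text{negligible},\qquad\mathbb E_iX\le e\,\mathbb EX+\text{negligible}.\tag{9}$$

Now expand
$$\langle\psi,u\rangle^2=\sum_{i,j}\sum_{x,x'}u_xu_{x'}\psi_i(x)\psi_j(x')$$
and split the terms into three groups.

*Terms with $i=j$.* Use the first inequality in (9), then condition 1 under $\mathbb P_i$, then the second inequality in (9). This gives
$$\mathbb E\langle\psi_i,u\rangle^2\le CD^6\sum_x\mathbb E\phi_i(x)^2\,\mathbb Eu_x^2+\text{negligible}.$$
By condition 2, the sum over $i$ is $O(D^6)$.

*Terms with $i\ne j$ and $x=x'$.* Their sum is at most $\sum_xu_x^2\psi(x)^2\le\|\psi\|_\infty^2$, which has expectation $O(D^7)$.

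*Terms with $i\ne j$ and $x\ne x'$.* Fix one, and put $U=u_xu_{x'}\psi_j(x')$. Given $n_x$, the variable $c_x$ is independent of $Ua_i\phi_i(x)$. By (4), $\mathbb E[c_x1_{\{n_x=l\}}]=0$ for $1\le l\le D$. So only $n_x=0$ contributes, and the expectation of the term equals
$$\mathbb E_i\big[1_{\{n_x=0\}}Uc_x\,\phi_i(x)\,a_i\Lambda\big].$$
By (5), integrating $a_i\Lambda$ over $(t_i,a_i)$ gives
$$\kappa\sum_qz_q+R,\qquad R=\sum_{l>D}\mathbb E[a_it_i^l]\,\sigma_l(z),$$
where $\sigma_l$ is the elementary symmetric polynomial of degree $l$.

When $n_x=0$, every $x_q$ differs from $x$. By condition 1, the contribution of $\kappa\sum_qz_q$ then vanishes on integrating over $\phi_i$.

The $\sigma_l(z)$ are conditionally orthogonal, so (8) gives
$$\mathbb E_i[R^21_E]\le\sum_{l>D}\frac{(4/D^2)^l}{l!}\le\frac1{D!}.$$
Each term in this group thus has expectation $O(D^6/\sqrt{D!})$. There are at most $n^8$ such terms, so (7) follows.

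**Step 4: the test distribution.** Write $f^\circ$ for $f$ minus its uniform average on $\mathcal X_0$, and let $v=(\hat g-g)^\circ$. Apply (7) to the unit vectors along $\hat g^\circ$ and along the constant function, each multiplied by $1_E$. (Use the zero vector if $\hat g^\circ=0$.) With high probability, both have inner product with $\psi$ at most $D^4$ in absolute value. Together with (6), this gives
$$\langle\psi,v\rangle\le D^4\|v\|+2D^5r\sqrt N-L/2\le D^4\|v\|-L/3.\tag{10}$$

Draw $\xi$ uniformly from $[-1,1]^{\mathcal X_0}$, independently of everything so far, and set $\zeta=\psi+D^4\xi$. There are two cases.

- If $\|v\|\le L/D^5$, Chebyshev's inequality gives $D^4|\langle\xi,v\rangle|\le L/12$ except with probability $O(D^{-2})$. Then (10) gives $\langle\zeta,v\rangle\le-L/6$.
- If $\|v\|>L/D^5$, the density of $D^4\langle\xi,v\rangle$ is at most $\sqrt3D/L$. This is because a log-concave density is bounded by the reciprocal of its standard deviation.

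Combining the cases, $|\langle\zeta,v\rangle|\ge L/D^2$ with high probability.

Finally, draw $\tau$ independently and uniformly from $[-1,1]$, and put
$$Q(x)=\frac{1+\tau D^{-5}\zeta^\circ(x)}N.$$
By Markov's inequality, $\sum_x\lambda_x\le(1+D^{-1/2})N/D^2$ with high probability. Suppose this holds and $\|\psi\|_\infty\le D^4$. Then, for large $n$, $Q$ is a probability measure and
$$Q/P\le(1+4/D)(1+D^{-1/2})\le B.$$
If either condition fails, redefine $Q=P$. The resulting prior does not depend on the learner.

With high probability, $Q(\hat g-g)$ is affine in $\tau$, with slope of magnitude
$$\frac{|\langle\zeta,v\rangle|}{ND^5}\ge rD^{-8}.$$
Given such a slope, the probability over $\tau$ that $|Q(\hat g-g)|<rD^{-9}$ is at most $1/D$. ∎

### 6.3 Main Proofs

**Proof of Theorem 1.** Let $\varepsilon_j=Z_j-g(x_j)$ on the first half and $\varepsilon_j'=y_j'-g(x_j')$ on the second. Stage 1 gives
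$$\tilde g(x)-g(x)=\langle w(x),\varepsilon\rangle+\rho(x),\qquad\rho(x)=\hat h_\iota-((I-W)g_S)_\iota .$$
If $x\sim P$, the enlarged list is i.i.d. and independent of $\iota$. A true label at $x$ would equal the artificial label $2$ with conditional probability at least $1/4$. Lemma 1 therefore gives
$$\mathbb E\|\rho\|_P^2\le C\Delta_{n'+1}/(n'+1).\tag{11}$$

By (2), $\hat g-g=\bar\rho+\eta$, where
$$\bar\rho(x)=\rho(x)-\sum_j\gamma_j(x)\rho(x_j'),$$
$$\eta(x)=\Big\langle w(x)-\sum_j\gamma_j(x)w(x_j'),\,\varepsilon\Big\rangle+\sum_j\gamma_j(x)\varepsilon_j'.$$

To bound $\bar\rho$, condition on Stage 1. Let $\mathbf K_+$ be the Gram matrix of $(x,x_1',\dots,x_{n'}')$. Let $\boldsymbol\rho$ be the vector of values of $\rho$ on this list, and put $\Omega=(\mathbf K_++I)^{-1}$. Block inversion gives
$$\bar\rho(x)=(\Omega\boldsymbol\rho)_1/\Omega_{11}.$$
We have $\|\Omega\|\le1$ and $\Omega_{ii}\ge1/(1+(\mathbf K_+)_{ii})\ge1/2$. By exchangeability of the list,
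$$\mathbb E\|\bar\rho\|_P^2\le4\,\mathbb E\|\rho\|_P^2.\tag{12}$$

To bound $\eta$, define
$$J(z)=\min_\gamma\Big\{\Big\|z-\sum_j\gamma_jw(x_j')\Big\|^2+\|\gamma\|^2\Big\}.$$
The minimizer is linear in $z$, and equals $\gamma(x)$ at $z=w(x)$. The map $w$ does not depend on any label. So, given the training covariates and $\iota$, the second moments of $\eta(x)$ and $Q\eta$ are at most $4J(w(x))$ and $4J(Qw)$.

The choice $\gamma=0$ gives $J(w(x))\le1$. The choice $\gamma_j=\beta(x_j')/n'$ gives $\mathbb EJ(Qw)\le2B/n'$, since $P(\beta w)=Qw$ and $P\beta^2\le B$.

Combine these bounds with (11), (12) and $Q\le BP$:
$$\mathbb E(Q\hat g-\nu)^2\le C\Delta_{n_{tr}}/n_{tr},\qquad\mathbb E\,Q(\hat g^2)\le C.$$
Sampling the test inputs adds at most $\mathbb E\,Q(\hat g^2)/n_{te}$ to the mean squared error. ∎

**Proof of Theorem 2 and Corollary 1.** We construct the classes, apply Lemma 4 to obtain (a), and then deduce (b).

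*The case $1<p<2$.* Take $\mathcal F=\mathcal B^s$ with $s/d=1/p-1/2$. Consider the functions
$$\pm(1+|\omega|)^{-s}\cos(2\pi\omega\cdot x),\qquad\pm(1+|\omega|)^{-s}\sin(2\pi\omega\cdot x).$$
Their covering numbers in the supremum norm are $O(\epsilon^{-d/s})$, and $\mathcal B^s$ lies in twice their closed convex hull.

If a uniformly bounded class has $L^2$ covering numbers $O(\epsilon^{-V})$, its closed convex hull has entropy $O(\epsilon^{-2V/(V+2)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). With $V=d/s$, this gives Assumption 3.

For $j\ge1$, let $I_j=2^{-j}\mathbf 1+[0,2^{-j-2}]^d$. Fix a smooth periodic function $b_j$ that equals 1 on $I_j$ and 0 on all the other cubes. Given $j$ and a large $n$, put
$$M=\lceil(2nD^2)^{1/d}\rceil,\quad N=M^d,\quad k=\lceil N^{1/2-s/d}\rceil,\quad r=D^{-3/2}\sqrt{k/N}.$$
Let $\mathcal X_0=\{2^{-j}\mathbf 1+2^{-j-2}u/M:u\in\{0,\dots,M-1\}^d\}$. Write $\operatorname{cas}=\cos+\sin$. Draw $\omega_i$ independently and uniformly from $\{0,\dots,M-1\}^d$, and set
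$$\phi_i(x)=k^{-1/2}b_j(x)\operatorname{cas}(2\pi2^{j+2}\omega_i\cdot x).$$

Conditions 1 and 2 of Lemma 4 follow from the identity $\operatorname{cas}a\,\operatorname{cas}b=\cos(a-b)+\sin(a+b)$. The norm $\|\cdot\|_s$ is submultiplicative. So, for $|t_i|\le r$ and $n$ large in terms of $j$,
$$\Big\|\sum_it_i\phi_i\Big\|_s\le C_j\sqrt k\,rN^{s/d}\le2C_jD^{-3/2}\le2^{-j}.\tag{13}$$
This gives condition 3 and membership in $\mathcal F$.

Since $r$ equals $n^{-1/(2p)}$ up to logarithmic factors, Lemma 4 with $j=1$ proves (a). Theorem 1 and Section 2.1 then give Corollary 1.

*The remaining cases.* Let $\mathcal X$ be a disjoint union of blocks $\mathcal X_\ell$, $\ell\ge1$, with $|\mathcal X_\ell|=2^\ell$. Divide $\mathcal X_\ell$ into $k_\ell=2^{\lfloor\ell p/(p+2)\rfloor}$ equal strata, and identify each stratum with a Boolean cube. Put $r_\ell=\frac12(\ell^3k_\ell)^{-1/p}$.

Let $\mathcal F_1$ consist of all functions that, on each stratum of each $\mathcal X_\ell$, have the form $t\chi$. Here $|t|\le r_\ell$, $\chi$ is a Walsh character, and both may vary between strata. Let $\mathcal F_2$ allow any convex combination of such functions on each stratum. Then $\mathcal F_2$ is convex.

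To cover either class at scale $\epsilon$, use the zero function on blocks with $r_\ell\le\epsilon$. On a stratum of any other block, cover in $L^2$ of the conditional measure.

- For $\mathcal F_1$, the entropy on that stratum is at most $\log(3\cdot2^\ell r_\ell/\epsilon)$.
- For $\mathcal F_2$, Maurey's sampling argument bounds it by $\lceil r_\ell^2/\epsilon^2\rceil\log2^{\ell+1}$.

The first bound is at most $C\ell(r_\ell/\epsilon)^p$ for all $p>0$, and so is the second for $p\ge2$. Since $\sum_\ell k_\ell\,\ell\,r_\ell^p<\infty$, Assumption 3 holds.

Given a large $n$, let $\mathcal X_0$ be the first block with $N=2^\ell\ge2nD^2$, and put $k=k_\ell$. Let $\phi_i$ be a uniformly random character on stratum $i$, and zero elsewhere. Lemma 4 applies with
$$r=\min\big(r_\ell,\ D^{-3/2}\sqrt{k/N}\big),$$
which equals $n^{-1/(p+2)}$ up to logarithmic factors. This proves (a).

*One fixed instance.* Choose a rapidly increasing sequence $n_j$. For each $j$, draw $(P_j,Q_j,g_j)$ independently from the prior of Lemma 4 at sample size $n_j$. Use the cube $I_j$ in the first construction, and distinct blocks in the second. We may arrange that $\log n_j\ge2^j$ and that the failure probability in Lemma 4 is at most $2^{-j}$. Set
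$$P=\sum_j2^{-j}P_j,\qquad Q=\sum_j2^{-j}Q_j,\qquad g=\sum_jg_j .$$
Then $Q\le BP$, and $g=g_j$ on the support of $P_j$. Also $g\in\mathcal F$, by (13) or by the blockwise definition.

Fix $j$ and condition on all other components. A sample of size $n_j$ from $(P,g)$ can be simulated from one of the same size from $(P_j,g_j)$. Hence
$$\hat g'=\hat g_{n_j}+2^j\sum_{i\ne j}2^{-i}Q_i(\hat g_{n_j}-g)$$
is a learner for component $j$. If $\hat g_{n_j}$ is not $Q$-integrable, set the added constant to zero; $E_{n_j}$ then holds by convention. Otherwise,
$$Q(\hat g_{n_j}-g)=2^{-j}Q_j(\hat g'-g_j).$$
Absorb $2^{-j}$ into one more logarithmic factor. Lemma 4 then gives $\mathbb P(E_{n_j}^c)\le2^{-j}$ under the prior. So $\sum_j\mathbb P(E_{n_j}^c\mid P,Q,g)<\infty$ for almost every instance, which proves (b). ∎

**Proof of Theorem 3.** (a) Let $P'$ be the empirical measure of the second half, and $Q'$ that of the test sample. Then
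$$V_R-\nu=P'[\hat\beta(y-g)]+(Q'g-\nu)+\big(P'[\hat\beta h_g]-Q'h_g\big).$$
The weights are bounded and do not use the labels of the second half. So the first two terms have second moment $O(1/n)$. By optimality of $\hat\beta$, the third is at most $\Gamma(\beta)+P'h_g^2$ in absolute value.

Let $t\ge1$ and $\eta=C(H+t)/n$. Apply Bernstein's inequality and a union bound, first to the excess squared losses on the first half and then conditionally on that half. With probability at least $1-e^{-t}$, we have $\|h_g\|_P^2\le\eta$ and, for every $f\in\mathcal F$,
$$|P'[\beta h_f]-Q'h_f|\le\tfrac12\|h_f\|_P^2+\eta,\qquad\big|P'h_f^2-\|h_f\|_P^2\big|\le\tfrac12\|h_f\|_P^2+\eta.$$
On this event, $\Gamma(\beta)+P'h_g^2\le5\eta$. Integrating the tail proves (a).

(b) Let $M=n^5$, $b=\min(1,B-1)$ and $\delta^2=k\log M/(4n)$. Choose $c$ so that $\delta\le b$. Let $P$ be uniform on $\{1,\dots,k\}\times\{-1,1\}^M$. For $J\in\{1,\dots,M\}^k$, put $f_J(u,z)=z_{J(u)}$. This function is $k$-sparse in the features $1_{\{u=i\}}z_j$. Take
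$$\mathcal F=\{\theta f_J:\ \theta\in\{\pm\delta,\pm1\},\ J\in\{1,\dots,M\}^k\}.$$
Then $H\asymp k\log n$ and $\delta^2\asymp H/n$. Consider labels $\pm1$ with $g=\theta f_J$, and let $\beta=1+af_J$ with $|a|\le b$. The target is $\nu=a\theta$.

Let $\mathbb P_{a,\theta}$ be the law of both samples, averaged over a uniform $J$. Two independent copies of $J$ agree in $L\sim\mathrm{Bin}(k,1/M)$ positions. So, for $|a|=|\theta|=\delta$, the usual second-moment calculation gives
$$\chi^2(\mathbb P_{a,\theta},\mathbb P_{0,0})=\mathbb E(1+\delta^2L/k)^{2n}-1\le\mathbb EM^{L/2}-1\le2kM^{-1/2}.\tag{14}$$
The targets $\pm\delta^2$ therefore cannot be distinguished, and every estimator has risk at least $cH/n$. Le Cam's two-point bound, with $J$ fixed, $\theta=1$ and $a=\pm b/(2\sqrt n)$, gives the term $cn^{-1/2}$.

Now let $V$ be an ensemble with risk $\epsilon\le1$. Put $F(a,\theta)=\mathbb E_{a,\theta}V$ and
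$$R(a,\theta)=\frac1{4a\theta}\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'F(\sigma a,\sigma'\theta).$$
For $a\in\{\delta,b\}$ and $\theta\in\{\delta,1\}$, the risk bound gives $|R(a,\theta)-1|\le\epsilon/(a\theta)$.

Condition on any internal randomness, so that the sample space is finite. For fixed $a$, the mean of $V_W$ is affine in $\theta$. For fixed $\theta$, the mean of $V_{NR}$ is affine in $a$. Their contributions to $R$ thus depend only on $a$ and only on $\theta$, respectively. Averaging over the internal randomness gives
$$R(\delta,\delta)=R(\delta,1)+R(b,\delta)-R(b,1)\ge1-\frac{3\epsilon}{b\delta}.\tag{15}$$

By (14), the four laws $\mathbb P_{\pm\delta,\pm\delta}$ are within Hellinger distance $C\sqrt kM^{-1/4}$ of each other. Under each of them, $\mathbb EV^2\le4$. By Cauchy–Schwarz, the four means differ by at most $C\sqrt kM^{-1/4}$. Hence
$$|R(\delta,\delta)|\le C\sqrt kM^{-1/4}\delta^{-2}\le Cn^{-1/4}.$$
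Comparing with (15) gives $\epsilon\ge b\delta/4\ge c\sqrt{H/n}$ for large $n$. ∎
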